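\documentclass[prl,twocolumn,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{How many terms of a global cost can leave the barren plateau at once?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian mixture initialization avoids the barren plateau of a global cost function by adapting the circuit to one of its Pauli terms. We ask how many terms any choice of parameters can lift off the plateau simultaneously. For the one-dimensional hardware-efficient ansatz with $N$ qubits and $L$ blocks, and polynomially many random global terms, we prove that there are three regimes. Below logarithmic depth the answer is exactly one, and a center of the known mixture is already a global minimum up to a negligible error. From logarithmic to nearly linear depth the answer is $\Theta(L)$, and an explicit new mixture attains it. Beyond linear depth it is $\Theta(L\log L)$, until the terms run out, and the extra logarithm requires non-Clifford angles.
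\end{abstract}

\maketitle

{\it Introduction.}---Randomly initialized variational quantum algorithms often have exponentially small gradients, a phenomenon known as the barren plateau (BP) \cite{mcclean}. For global observables it occurs even in shallow circuits \cite{cerezo}. One remedy is a better initial distribution. Narrow Gaussians \cite{zhang} and reduced domains \cite{wang} work for local observables, and many inequivalent schemes are now known \cite{kulshrestha}.

For global observables, Shi and Shang \cite{shi} proposed a Gaussian mixture model (GMM). They select one Pauli term of the observable and center the mixture on its product eigenstates, which gives a constant expected squared gradient norm at every depth. Another term adds to their bound only if it arises from the selected one by exchanging $I$ and $Z$. On their benchmark of random strings in $\{X,Y,Z\}^{\otimes N}$, the bound therefore comes from a single term. The linear Clifford encoder of Meyer \emph{et al.}~\cite{meyer} also isolates one term.

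A gradient that comes from one term says little about the rest of the problem. Nemkov, Kiktenko and Fedorov \cite{traps} showed that points optimizing one term are typically approximate traps. Nemkov \cite{nemkov} showed that the regions where two random terms are large overlap in an exponentially small fraction of either. He suggested looking for exceptional Clifford points at which many terms are nonzero; see also \cite{cheng}. These results concern typical points. They leave open whether the restriction to one term belongs to the known initializations or to the ansatz itself.

In this letter we determine how many random global terms can have a non-negligible value or gradient at the \emph{best} parameter point. We prove the following. (1) Below logarithmic depth, no point serves two terms. (2) At depth $O(m+\log N)$, an explicit GMM serves any $m\le N/4$ prescribed terms, commuting or not. This is optimal up to a constant factor for depths up to order $N/\log N$. (3) Beyond linear depth, the optimum gains a factor of order $\log L$ that is unavailable at Clifford points. The upper bounds hold on the whole landscape, so they cover every initialization and every step of every optimizer. We know of no earlier initialization with a guarantee for even two generic global terms at the same point.

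{\it Notations and framework.}---We use the ansatz of \cite{shi} with nearest-neighbor entanglers. Each of the $L$ blocks of $U(\theta)$ applies $CZ$ to all neighboring pairs of a chain or ring, then $R_x$ to every qubit, then $R_y$ to every qubit. There are $K=2NL$ angles. The state is $|\psi(\theta)\rangle=U(\theta)|0\rangle^{\otimes N}$, and the cost is
\begin{equation}
f(\theta)=\sum_{k=1}^M g_kf_k(\theta),\qquad f_k=\langle\psi|P_k|\psi\rangle ,
\end{equation}
with real $g_k$ and distinct Pauli strings $P_k$. As in \cite{shi}, $\mathcal G_1(\sigma^2)$ is $\mathcal N(0,\sigma^2)$, and $\mathcal G_3(\sigma^2)$ mixes Gaussians of variance $\sigma^2$ at $-\pi,0,\pi$ with weights $\frac14,\frac12,\frac14$.

The \emph{signal} of term $k$ is
\begin{equation}
s_k(\theta)=\big(f_k(\theta)^2+\|\nabla f_k(\theta)\|_2^2\big)^{1/2}.
\end{equation}
Fix any constant $a>0$. Call term $k$ \emph{visible} at $\theta$ if $s_k(\theta)\ge N^{-a}$, and define the \emph{capacity}
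\begin{equation}
\kappa=\max_\theta\ \#\{k:\ s_k(\theta)\ge N^{-a}\}.
\end{equation}

In the \emph{random model}, $M\le N^{a/3}$ and the $P_k$ are independent and uniform in $\{X,Y,Z\}^{\otimes N}$. ``With high probability'' refers to the choice of strings as $N\to\infty$, with $L=L(N)$. The constants $c,C>0$ and all implied constants depend at most on $a$. Logarithms are binary unless marked otherwise.

{\it Main results.}---We start with the limits that no initialization can exceed. Each theorem is followed by an outline. Complete proofs are in the Supplemental Materials.

\begin{theorem}\label{th:upper}
In the random model, with high probability, the following hold for all $\theta$ simultaneously.

(i) If $L\le\frac1{10}\log_3N$, at most one term has $s_k^2>4Ke^{-\sqrt N/64}$.

(ii) If $9\le L\le N/42$, fewer than $5L$ terms have $s_k^2>4Ke^{-cN/L}$.

(iii) For any $L$, at most $CL\log(L+1)$ terms have $s_k^2\ge(3/4)^N$. If all angles are multiples of $\pi/2$, at most $CL$ terms do.
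\end{theorem}

\begin{proof}[Outline]
A global string has a sizable signal only if it nearly preserves the reduced state on most of a family of separated windows. For (i), two strings cannot both do so on a window where they differ at one isolated site. For (ii), a state nearly preserved by $m$ generic strings has rank at least about $2^{m/2}$, whereas the ansatz allows rank $4^L$. For (iii), we compare the maximum of $\prod_k s_k^2$ with its mean.
\end{proof}

Parts (i) and (ii) are quantitative relatives of the Lieb--Schultz--Mattis obstruction, in which symmetries that act projectively on intervals force entanglement \cite{lsm,cgw}. That picture also suggests a construction, namely to carry the commutation relations along the chain on valence bonds \cite{aklt}. Call strings \emph{independent on an interval} if no nonempty product of their restrictions to it is proportional to the identity.

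\begin{theorem}\label{th:gmm}
Let $\ell\ge m+1$, and divide the chain into intervals of between $2\ell$ and $4\ell$ qubits. Let $P_1,\dots,P_m$ be any strings that are independent on each interval. For every $L\ge C\ell$ one can compute in polynomial time a point $\theta^*\in(\frac\pi2\mathbb Z)^K$ with $\|\nabla f_k(\theta^*)\|_2\ge1$ for all $k\le m$.

Draw the entries of $\theta-\theta^*$ independently, from $\mathcal G_3(\sigma^2)$ in the last block and from $\mathcal G_1(\sigma^2)$ elsewhere, with $\sigma^2=\frac1{2LN}$. Then $\E\|\nabla f_k\|_2^2\ge1/e$ for all $k\le m$. Whatever the other terms are,
\begin{equation}\label{eq:gmm}
\E\|\nabla f\|_2^2\ \ge\ \frac1e\sum_{k\le m}g_k^2 .
\end{equation}
Moreover, by changing $m$ angles of $\theta^*$ one can reach $\sum_{k\le m}g_kf_k\le-\frac12(\sum_{k\le m}g_k^2)^{1/2}$.
\end{theorem}

\begin{proof}[Outline]
Two layers of Clifford gates on intervals turn each $P_k$ into a single $X$, on a qubit of its own, times a string of $Z$'s. An $R_y$ angle on that qubit then has derivative $\pm1$. The bulk gates of the ansatz conserve the parity of the Pauli weight, so the construction has to be carried out in an orthogonal group over $\F_2$. As in \cite{shi}, $\mathcal G_3$ removes the cross terms.
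\end{proof}

The variance is the one used in \cite{shi} for a single global term. Random strings satisfy the hypothesis with $\ell=m+\lceil\log N\rceil$. Theorem \ref{th:gmm} thus matches Theorem \ref{th:upper}(ii). One might then expect the logarithm in Theorem \ref{th:upper}(iii) to be an artifact, but it is attained.

\begin{theorem}\label{th:deep}
In the random model, let $m\le M$ be a power of two and let $L\ge C(N+m/\log N)$. With high probability there is a $\theta$ such that $|f_k(\theta)|\ge m^{-2.6}/100$ for all $k\le m$.
\end{theorem}

\begin{proof}[Outline]
We prepare a superposition of $2m$ basis states, two for each term. This requires storing about $mN$ bits in $O(N^2+mN/\log N)$ angles. A coin-weighing matrix lets us read each bit, with small error, from a subset sum of angles. An error-correcting code removes the errors.
\end{proof}

Superlinear capacity in the number of parameters has a classical precedent in neural networks \cite{maass}. A logarithmic saving is also known for sparse state preparation when gates may be placed between arbitrary qubits \cite{mao}. Here the wiring is fixed, and the saving comes from the precision of the angles. Together the three theorems give the capacity.

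\begin{corollary}
In the random model, with high probability,
\begin{equation*}
\kappa=\begin{cases}
1, & L\le\frac1{10}\log_3N,\\
\Theta(\min\{M,L\}), & C\log N\le L\le \frac{cN}{\log N},\\
\Theta(\min\{M,L\log L\}), & L\ge CN .
\end{cases}
\end{equation*}
\end{corollary}

In particular, when $M\ge\log N$, the capacity jumps from $1$ to order $\log N$ while the depth changes by a constant factor.

{\it Example.}---Consider the benchmark of \cite{shi}, which is the random model with $g_k=\pm1$. With high probability the strings are independent on the whole chain, so some Pauli string anticommutes with all of them. The spectrum of $\sum_kg_kP_k$ is then symmetric and has mean square $M$. Hence the ground energy is at most $-\sqrt M$.

For $L\le\frac1{10}\log_3N$, however, Theorem \ref{th:upper}(i) gives
\begin{equation}
\min_\theta f(\theta)\ \ge\ -1-e^{-\Omega(\sqrt N)} .
\end{equation}
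At a center of the mixture of \cite{shi}, the selected term is $\pm1$ with equal probability and all other terms vanish. Half of the centers therefore have cost $-1$. The initial gradient is large, yet no training can improve noticeably on these centers. In contrast, for $M\le N/4$ and $L\ge C(M+\log N)$, Theorem \ref{th:gmm} gives $\E\|\nabla f\|_2^2\ge M/e$, and the cost $-\sqrt M/2$ is reachable.

{\it Conclusion.}---For generic global costs, adapting the initialization to one term is optimal below logarithmic depth. Above that depth, a constant number of blocks per term is sufficient, and it is necessary until the depth is nearly linear. Deeper circuits gain one logarithm and no more. These statements are asymptotic, and we have not optimized the constants. They count the terms that an optimizer can see, and they do not assert convergence to a ground state.

\clearpage
\onecolumngrid
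\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf SUPPLEMENTAL MATERIALS}\end{center}

\section{Preliminaries}

Each $f_k$ is a trigonometric polynomial of degree at most one in every angle. Hence
\begin{equation}\label{eq:shift}
\partial_jf_k(\theta)=\tfrac12\big[f_k(\theta+\tfrac\pi2e_j)-f_k(\theta-\tfrac\pi2e_j)\big].
\end{equation}
Conjugation by $U$ or $U^\dagger$ enlarges the support of an operator by at most $L$ sites on each side. At most $2L$ $CZ$ gates cross the boundary of an interval, so its reduced state has rank at most $4^L$. A block with zero angles fixes $|0\rangle^{\otimes N}$, so a construction can be padded at the start to any larger depth.

The \emph{affinity} of two states is $\Tr[\sqrt\rho\sqrt{\rho'}]\in[0,1]$. It is multiplicative under tensor products and equals the squared overlap for pure states. It does not decrease when a quantum channel is applied to both states \cite{uhlmann}. We write
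\begin{equation}
A(\rho,P)=\Tr[\sqrt\rho\,P\sqrt\rho\,P]
\end{equation}
for the affinity of $\rho$ and $P\rho P$, where $P$ is restricted to the qubits of $\rho$. The binary entropy function is $h$.

Pauli strings on $n$ qubits, modulo phases, form the space $\F_2^{2n}$. Let $\omega(P,Q)=1$ if $P$ and $Q$ anticommute, and $0$ otherwise. Let $q(P)$ be the weight of $P$ modulo $2$. Then $q(PQ)=q(P)+q(Q)+\omega(P,Q)$, so $q$ is a nondegenerate quadratic form. Every linear bijection preserving $q$ is symplectic, and so is induced by a Clifford unitary. We call such Cliffords \emph{orthogonal}. Qubit permutations are examples. We use two classical facts \cite{taylor}.

\emph{Witt's theorem.} An injective linear map from a subspace of $\F_2^{2n}$ into $\F_2^{2n}$ that preserves $q$ extends to a linear bijection of $\F_2^{2n}$ that preserves $q$. The extension can be found in polynomial time by completing bases.

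\emph{Dieudonn\'e's theorem.} For $n\ge3$, the group of these bijections is generated by the reflections $P\mapsto PT^{\omega(P,T)}$ with $q(T)=1$. Such a reflection is induced by $e^{-i\pi T/4}$.

\section{Technical lemmas}

The first four lemmas serve the upper bounds.

\begin{lemma}\label{lm:windows}
Let $I_1,\dots,I_n$ be intervals whose $L$-neighborhoods are disjoint, and let $\rho_t$ be the reduced state of $\psi(\theta)$ on $I_t$. Put $D_k=\sum_t[1-A(\rho_t,P_k)]$. Then $s_k^2\le4Ke^{-D_k}$.
\end{lemma}

\begin{proof}
The light cones are disjoint, so the reduced state on $\bigcup_tI_t$ is $\bigotimes_t\rho_t$. The affinity of $\psi$ and $P_k\psi$ is $f_k^2$. Tracing out the other qubits gives $f_k^2\le\prod_tA(\rho_t,P_k)\le e^{-D_k}$. Shifting one angle changes at most one $\rho_t$, and so lowers $D_k$ by at most $1$. By Eq.~\eqref{eq:shift}, $(\partial_jf_k)^2\le e^{1-D_k}$. Finally, $1+eK\le4K$.
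\end{proof}

\begin{lemma}\label{lm:isolated}
Let $\rho$ be the reduced state of $\psi(\theta)$ on $I=[x-2L,x+2L]$. If $P,P'\in\{X,Y,Z\}^{\otimes I}$ differ exactly at $x$, then $\min\{A(\rho,P),A(\rho,P')\}\le1-\frac1{32}$.
\end{lemma}

\begin{proof}
Let $\tau$ be the third Pauli matrix at $x$. Then $P'=\pm i\tau P$ and $P\tau P=-\tau$. Let $J=[x-L,x+L]$ and $\Pi=U(|0\rangle\langle0|_J\otimes 1)U^\dagger$. This projector is supported on $I$ and fixes $\psi$. Since $U^\dagger\tau U$ is supported on $J$,
\begin{equation}
\Pi\tau\Pi=\lambda\Pi,\qquad \lambda=\langle\psi|\tau|\psi\rangle .
\end{equation}
Put $\phi=P\psi$, $\phi'=P'\psi$ and $\epsilon=\max\{\|(1-\Pi)\phi\|,\|(1-\Pi)\phi'\|\}$. Replacing $\tau$ by $\Pi\tau\Pi$ changes any matrix element among these two vectors by at most $2\epsilon$.

From $|\langle\phi'|\tau|\phi\rangle|=1$ we get $|\lambda|\ge1-2\epsilon$. From $\langle\phi|\tau|\phi\rangle=-\lambda$ we get $|\lambda|(1+\|\Pi\phi\|^2)\le2\epsilon$. Hence $\epsilon\ge\frac14$. Applying the measurement $\{\Pi,1-\Pi\}$ bounds one of the two affinities by $\sqrt{1-\epsilon^2}\le1-\frac1{32}$.
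\end{proof}

\begin{lemma}\label{lm:rank}
Let $\rho$ be a state of rank $R$. Let $P_1,\dots,P_m$ be Pauli strings whose commutation matrix $(\omega(P_j,P_k))$ has rank $r$ over $\F_2$. Then
\begin{equation}
m\,h\Big(\frac1{2m}\sum_k[1-A(\rho,P_k)]\Big)\ \ge\ \frac r2-\log R .
\end{equation}
\end{lemma}

\begin{proof}
Expand $\sqrt\rho$ in the orthonormalized Pauli basis. The squared coefficients form a probability distribution on strings $Q$. Let $\mu$ be the law of the syndrome $(\omega(Q,P_k))_{k\le m}$. Its $k$th bit equals $1$ with probability $[1-A(\rho,P_k)]/2$. By subadditivity of entropy and concavity of $h$, the left side is at least the entropy of $\mu$. That entropy is at least $-\log\max_s\mu(s)$.

The Fourier coefficient of $\mu$ at $v\in\F_2^m$ is $\Tr[\sqrt\rho P_v\sqrt\rho P_v^\dagger]\ge0$, where $P_v=\prod_kP_k^{v_k}$. Hence $\mu$ is largest at $0$. After a Clifford change of basis, the products $P_v$ include, up to phases, all $X_i$ and $Z_i$ on a set $S$ of $r/2$ qubits. A string with zero syndrome acts trivially on $S$. Therefore
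\begin{equation}
\mu(0)\le2^{-r/2}\Tr\big[(\Tr_S\sqrt\rho)^2\big]\le2^{-r/2}(\Tr\sqrt\rho)^2\le2^{-r/2}R . \qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lm:random}
Let $B$ be the commutation matrix of $m\ge2$ independent uniform strings in $\{X,Y,Z\}^{\otimes8m}$. Then $\Pr[\operatorname{rank}B\le m-j]\le8\cdot2^{-j(j-1)/2}$.
\end{lemma}

\begin{proof}
For an alternating matrix $T$ over $\F_2$, let $\beta(T)=\E(-1)^{\sum_{k<k'}T_{kk'}\omega(p_k,p_{k'})}$, where $p_1,\dots,p_m$ are the letters at one site. By Fourier inversion, each value of $B$ has probability at most $2^{-\binom m2}\sum_T|\beta(T)|^{8m}$.

For $T\ne0$, choose disjoint sets $S,S'$ of the largest size $u\ge1$ for which the submatrix $T_{S,S'}$ is invertible. Fix the letters outside $S\cup S'$. The sign in $\beta(T)$ is then the product of a sign depending on $p_S$, a sign depending on $p_{S'}$, and the $(p_S,p_{S'})$ entry of a $4^u\times4^u$ Hadamard matrix. That matrix has operator norm $2^u$. The probability vectors of $p_S$ and $p_{S'}$ each have Euclidean norm $3^{-u/2}$. So $|\beta(T)|\le(2/3)^u$.

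For distinct $i,i'\notin S\cup S'$, the submatrix $T_{S\cup\{i\},S'\cup\{i'\}}$ is singular by maximality. This determines $T_{ii'}$ from the rows in $S\cup S'$. Hence at most $3^m2^{2um}\le16^{um}$ matrices have a given $u$, and
\begin{equation}
\sum_T|\beta(T)|^{8m}\le1+\sum_{u\ge1}\big[16\,(2/3)^8\big]^{um}\le2 .
\end{equation}
There are at most $4\cdot2^{j(m-j)}$ subspaces of dimension $j$. Each lies in the kernel of $2^{\binom{m-j}2}$ alternating matrices. The claim follows from $\binom m2=\binom{m-j}2+j(m-j)+\binom j2$.
\end{proof}

The remaining lemmas serve the constructions. The staircase scheduling in the next proof is standard for circuits on a line \cite{kutin}.

\begin{lemma}\label{lm:gates}
The ansatz implements the following, up to a global phase.

(a) A layer of single-qubit gates takes $O(1)$ blocks. So does a layer of rotations $e^{-i\varphi T/2}$ by weight-three strings $T$ on disjoint consecutive triples.

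(b) Orthogonal Cliffords on disjoint intervals of between $3$ and $\ell$ qubits take $O(\ell)$ blocks in total, with all angles in $\frac\pi2\mathbb Z$.

(c) A nearest-neighbor circuit of depth $D$ takes $O(D)$ blocks if a reference qubit in state $|0\rangle$ sits between every two consecutive qubits of the circuit. The references are returned unchanged.
\end{lemma}

\begin{proof}
(a) The $CZ$ layer squares to the identity. A zero block followed by any block is therefore a layer of gates $R_yR_x$. Two such layers give all single-qubit gates, and multiples of $\pi/2$ suffice for Cliffords. A block containing only $R_x(\varphi)$ on qubit $i$, followed by a zero block, gives $e^{-i\varphi Z_{i-1}X_iZ_{i+1}/2}$. This can be done on disjoint triples in parallel, and single-qubit Cliffords change the three letters at will.

(b) On three qubits, a string of odd weight has weight one or three. By (a) and Dieudonn\'e's theorem, every orthogonal Clifford there takes $O(1)$ blocks, with Pauli gates fixing the signs. This includes neighboring swaps, so the same conclusion holds on four qubits.

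Now let $V$ be orthogonal on $\ell>4$ qubits. By Witt's theorem, any string on three qubits can be mapped by an orthogonal gate to a string that is trivial on the first of them. A left-to-right staircase of such gates moves $VZ_\ell V^\dagger$ onto the last two qubits. A second staircase, on the first $\ell-2$ qubits, moves the updated image of $X_\ell$ onto the last four. By Witt's theorem, a four-qubit orthogonal gate then returns the two images to $Z_\ell$ and $X_\ell$. What remains is an orthogonal Clifford on $\ell-1$ qubits, and we repeat.

There are at most $2\ell$ staircases, and each can start a constant number of steps after the previous one. The total depth is $O(\ell)$. Inverting this circuit gives $V$.

(c) When the middle qubit is in $|0\rangle$, a rotation by $P\otimes Z\otimes Q$ acts as a rotation by $P\otimes Q$. Any two-qubit gate is a product of three such rotations and single-qubit gates.
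\end{proof}

The next matrix is the triangular coin-weighing construction of Lindstr\"om, in Bshouty's Fourier form \cite{coins}. We use it to store data in real numbers modulo one.

\begin{lemma}\label{lm:coins}
Let $b\ge2$ be a power of two and let $n=2^d$. There is a $0/1$ matrix $\Lambda$ with $n$ columns and between $dn/(2\log b)$ and $dn$ rows that has the following property. For every real vector $z$ there is a $t\in\mathbb R^n$ such that each entry of $\Lambda t-z$ is within $1/b$ of an integer.
\end{lemma}

\begin{proof}
Index the columns by $y\in\{0,1\}^d$. Index the rows by pairs $(S,i)$ with $\emptyset\ne S\subseteq[d]$, $i\ge0$ and $b^i\le2^{|S|-1}$. Each $S$ gives between $|S|/\log b$ and $|S|$ rows. Row $(S,i)$ is the indicator that $y_S$ belongs to a fixed set of $b^i$ strings of even parity. Put
\begin{equation}
t_y=\sum_{\emptyset\ne T\subseteq[d]}u_T\,2^{|T|-d}(-1)^{\sum_{j\in T}y_j}.
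\end{equation}
Sets $T\not\subseteq S$ contribute zero to row $(S,i)$. So $(\Lambda t)_{S,i}$ equals $b^iu_S$ plus a combination of the $u_T$ with $T\subsetneq S$. Choose the $u_S$ in order of increasing $|S|$. The $(i+1)$th base-$b$ digit of $u_S$ after the point places $b^iu_S \bmod 1$ in any desired interval $[j/b,(j+1)/b]$. All rows belonging to $S$ can thus be satisfied at once.
\end{proof}

\begin{lemma}\label{lm:lookup}
Let $N$ be large, $m\le N^a$ and $w\le cN$. For any table $x:[m]\to\{0,1\}^w$, the isometry $|k\rangle|0\rangle\mapsto|k\rangle|x(k)\rangle$ can be implemented with error at most $N^{-2a}$ by a nearest-neighbor circuit of depth $O(N+m/\log N)$. The circuit uses at most $N/5$ qubits, including workspace that starts and ends in $|0\rangle$.
\end{lemma}

\begin{proof}
Let $d=\lfloor\epsilon_0\log N\rfloor$ and $n=2^d$, where $\epsilon_0$ is a small absolute constant. Let $b$ be a large constant power of two. Keep $m_0=\Theta(dn)$ rows of $\Lambda$, with $m_0$ a power of two. Split the bits of $k$ into a \emph{row} in $[m_0]$ and a \emph{page}.

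By the Gilbert--Varshamov bound there is a binary code with $2^d$ words, length $2d$ and distance at least $d/5$. Cut $x(k)$ into chunks of $d$ bits and encode each chunk. For each page and each position of the encoded word, let $z$ list one half of the encoded bit over all rows of that page. Take the corresponding vector $t$ from Lemma \ref{lm:coins}.

Divide the line into cells of $O(n)$ qubits, each responsible for $\lfloor n/d\rfloor$ chunks. A cell holds one \emph{code qubit} per encoded bit, its output qubits, and workspace. The total width is $O(w+n)\le N/5$. The circuit has five steps.
\begin{enumerate}
\item Copy $k$ in the computational basis from cell to cell. This takes depth $O(N)$.
\item In each cell, write the selected row of $\Lambda$ into $n$ qubits. These are functions of $O(d)$ bits, so depth $n^{O(1)}$ suffices.
\item For each page in turn, do the following in all cells in parallel. Compute a flag saying whether $k$ is on this page. Conditioned on the flag, copy the row into a second register. Move that register through the code qubits by swaps. When its $y$th qubit meets a code qubit, let it control $R_y(2\pi t_y)$ on that qubit, where $t$ belongs to this page and position. Then move the register back, and erase it and the flag. Each page takes depth $O(n)$.
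\item Decode each chunk to its nearest codeword, and add the message to the output qubits. This takes depth $n^{O(1)}$.
\item Undo steps 3, 2 and 1.
\end{enumerate}
Choose $\epsilon_0$ so that the terms $n^{O(1)}$ are $O(N)$. There are $\lceil m/m_0\rceil$ pages, so the total depth is $O(N+m/\log N)$.

Fix $k$. After step 3, each code qubit is in the state $\cos(\pi\xi)|0\rangle+\sin(\pi\xi)|1\rangle$, where $\xi$ is the relevant entry of $\Lambda t$. The code qubits are in a product state, and each has the wrong value with probability at most $(\pi/b)^2$. A chunk is decoded wrongly only if at least $d/10$ of its bits are wrong. The total failure probability is therefore
\begin{equation}
\delta\le N\,4^d(\pi/b)^{d/5}\le N^{-5a}
\end{equation}
for large enough $b$. The state after step 4 is within $2\sqrt\delta$ of the state obtained by simply writing $x(k)$ into the output. After step 5 it is within $2\sqrt\delta$ of $|k\rangle|x(k)\rangle|0\rangle$, phase included. The circuit preserves $k$, so errors for different $k$ are orthogonal. The same bound therefore holds for superpositions.
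\end{proof}

\section{Proof of Theorem 1}

(i) Cut the chain into $\lfloor N/(6L+1)\rfloor$ slots of length $6L+1$, and use the central $4L+1$ qubits of each slot as a window. Two given strings satisfy the hypothesis of Lemma \ref{lm:isolated} on each window independently, with probability $\frac23\,3^{-4L}\ge\frac23N^{-0.4}$. For large $N$ the expected number of such windows exceeds $2\sqrt N$. By the Chernoff bound, every pair of strings has at least $\sqrt N$ of them, except with probability $M^2e^{-\sqrt N/4}$.

On this event, $D_k+D_{k'}\ge\sqrt N/32$ for all $k\ne k'$ and all $\theta$. So at most one term has $D_k<\sqrt N/64$, and Lemma \ref{lm:windows} gives the claim.

(ii) Let $m=5L$ and $j=\lceil L/2\rceil\ge5$. Take $n=\lfloor N/(42L)\rfloor\ge N/(84L)$ slots of length $42L$, each with a central window of length $40L=8m$. Call a window \emph{good} for a set of $m$ terms if their commutation matrix on the window has rank greater than $m-j$. By Lemma \ref{lm:random}, the probability that some set has fewer than $n/2$ good windows is at most
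\begin{equation}
M^m\,2^n\big(8\cdot2^{-j(j-1)/2}\big)^{n/2}\le M^{5L}\,2^{-nL^2/40}\le\big(M^52^{-N/3360}\big)^L\to0 .
\end{equation}
On a good window, $r\ge4.5L$ and $R\le4^L$. Thus $r/2-\log R\ge m/20$. Since $h(1/200)<1/20$, Lemma \ref{lm:rank} gives $\sum_k[1-A(\rho_t,P_k)]\ge m/100$, where the sum runs over the set.

Now sum over the good windows. For every $\theta$, every set of $m$ terms contains one with $D_k\ge n/200$. Hence fewer than $5L$ terms have $D_k<N/(16800L)$, and Lemma \ref{lm:windows} applies.

(iii) We may assume $L\le M$. For every pure state, the sum of $\langle P\rangle^2$ over all Pauli strings is $2^N$. Thus $\E_{P_k}f_k(\theta)^2\le(2/3)^N$ at each fixed $\theta$. By Eq.~\eqref{eq:shift}, the same bound holds for each $(\partial_jf_k)^2$.

For a fixed set of $m$ terms, $\prod_ks_k^2$ is a sum of $(K+1)^m$ squares $F^2$. Each $F$ is a product of one value or derivative per term. By independence, $\E F(\theta)^2\le(2/3)^{Nm}$. Also, $F$ has degree at most $m$ in each angle, so it has at most $(2m+1)^K$ Fourier coefficients. By Cauchy--Schwarz and Parseval, $\max_\theta F^2$ is at most $(2m+1)^K$ times the mean of $F^2$ over the torus. Therefore
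\begin{equation}\label{eq:sup}
\E\max_\theta\prod_ks_k^2\le(K+1)^m(2m+1)^K(2/3)^{Nm}.
\end{equation}
By Markov's inequality and a union bound, the probability that some $m$ terms have $s_k^2\ge(3/4)^N$ at a common point is at most
\begin{equation}
\big[M(K+1)(8/9)^N\big]^m(2m+1)^{2NL}.
\end{equation}
For $m=\lceil CL\log(L+1)\rceil$ we have $(2m+1)^{2L}\le(9/8)^{m/2}$, and the bound tends to zero.

There are $4^K$ points whose angles are multiples of $\pi/2$. For the maximum over these points, Eq.~\eqref{eq:sup} holds with $4^K$ in place of $(2m+1)^K$. Then $m=\lceil CL\rceil$ suffices. \qed

\section{Proof of Theorem 2}

\emph{A normal form.} Let $q'$ be any quadratic form on $\F_2^m$, with polar form $B$. Define a linear map into strings on $m+1$ qubits by
\begin{equation}\label{eq:eta}
\eta[q'](e_k)=X_k\Big(\prod_{j<k}Z_j^{B_{jk}}\Big)Z_{m+1}^{\varepsilon_k},
\end{equation}
where $\varepsilon_k$ makes the weight parity equal to $q'(e_k)$. These strings are independent and have commutation matrix $B$. Hence $\eta[q']$ is injective and $q\circ\eta[q']=q'$.

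\emph{The center.} Call the intervals $J_1,\dots,J_n$. Split each into a left part $J_t^-$ and a right part $J_t^+$, both with at least $\ell$ qubits. Let $\pi_t(v)$ be the restriction of $\prod_kP_k^{v_k}$ to $J_t$. By hypothesis, $\pi_t$ is injective. Put
\begin{equation}
q_0=0,\qquad q_t=q_{t-1}+q\circ\pi_t .
\end{equation}
Let $\eta_t^+$ be a copy of $\eta[q_t]$ inside $J_t^+$. For $t>1$, let $\eta_t^-$ be a copy of $\eta[q_{t-1}]$ inside $J_t^-$. Set $\eta_1^-=0$.

The map $\eta_t^-+\eta_t^+$ is injective and has quadratic form $q_{t-1}+q_t=q\circ\pi_t$. By Witt's theorem there is an orthogonal Clifford $V_t$ on $J_t$ such that $P\mapsto V_t^\dagger PV_t$ takes $\pi_t(v)$ to $(\eta_t^-+\eta_t^+)(v)$ for all $v$.

For $t<n$, the map $\eta_t^++\eta_{t+1}^-$ is injective and has quadratic form $q_t+q_t=0$. The map $e_k\mapsto Z_kZ_{m+1}$ has the same two properties. So an orthogonal Clifford $W_t$ on $J_t^+\cup J_{t+1}^-$ takes the first map to the second. With $V=\prod_tV_t\prod_tW_t$ we obtain
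\begin{equation}\label{eq:normal}
V^\dagger P_kV=\pm\,\eta_n^+(e_k)\otimes(\text{a string of $I$'s and $Z$'s outside }J_n^+).
\end{equation}
This string has a single $X$, on a qubit $i_k$, and is diagonal elsewhere. The qubits $i_k$ are distinct.

By Lemma \ref{lm:gates}(b), $V$ takes $O(\ell)$ blocks. Let $\theta^*$ consist of at least one zero block, then the blocks of $V$, then two zero blocks. Let $\varphi_k$ be the $R_y$ angle on qubit $i_k$ in the block just before $V$. If only these $m$ angles are varied, Eqs.~\eqref{eq:eta} and \eqref{eq:normal} give
\begin{equation}
f_k=\pm\sin\varphi_k\prod_{j<k}(\cos\varphi_j)^{B_{jk}},
\end{equation}
where $B$ is the polar form of $q_n$. In particular, $\partial_{\varphi_k}f_k(\theta^*)=\pm1$.

Let $G^2=\sum_{k\le m}g_k^2$, which we may assume positive. Choose $|\sin\varphi_k|=|g_k|/(\sqrt2G)$ and $\cos\varphi_k>0$, with signs such that $g_kf_k\le0$. Then $\prod_j\cos^2\varphi_j\ge\frac12$, so $\sum_{k\le m}g_kf_k\le-G/2$. This proves the last assertion of the theorem.

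\emph{The Gaussian part.} Let $\tilde\theta\sim\mathcal N(\theta^*,\sigma^2I)$ and $\gamma=e^{-\sigma^2/2}$. Averaging over the fluctuation of one angle multiplies a Pauli string by $\gamma$ if it anticommutes with the generator, and by $1$ otherwise. All gates at $\theta^*$ are Clifford, so $P_k$ remains a multiple of a single string under the averaged Heisenberg evolution.

Now shift $\varphi_k$ by $\varphi$. The $X$ in Eq.~\eqref{eq:normal} becomes $X\cos\varphi+Z\sin\varphi$. The earlier blocks have zero center, so only the second part has nonzero expectation in $|0\rangle^{\otimes N}$. The mean of $f_k$ is thus $\pm\gamma^{n_k}\sin\varphi$ for some $n_k\le K$. Differentiating at $\varphi=0$ and applying Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\|\nabla f_k(\tilde\theta)\|_2^2\ge\gamma^{2K}=e^{-1}\qquad(k\le m).
\end{equation}

\emph{The mixture.} Modulo $2\pi$, a $\mathcal G_3$ variable is a $\mathcal G_1$ variable plus $\pi$ times a fair bit. Up to a phase,
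\begin{equation}
R_y(\xi+\pi u)R_x(\xi'+\pi u')=Y^uX^{u'}R_y\big((-1)^{u'}\xi\big)R_x(\xi').
\end{equation}
So the mixture circuit is the Gaussian circuit followed by an independent uniform Pauli string $Q$. This multiplies $\nabla f_k$ by $(-1)^{\omega(Q,P_k)}$, apart from sign changes of coordinates that are the same for all $k$. For distinct strings these signs are orthogonal. Hence
\begin{equation}
\E\|\nabla f_k(\theta)\|_2^2=\E\|\nabla f_k(\tilde\theta)\|_2^2,\qquad
\E\|\nabla f(\theta)\|_2^2=\sum_{k=1}^Mg_k^2\,\E\|\nabla f_k(\tilde\theta)\|_2^2 .
\end{equation}
Together with Eq.~\eqref{eq:jensen}, this proves Eq.~\eqref{eq:gmm}. \qed

\section{Proof of Theorem 3}

Set aside $r\le\log m+4$ qubits: an index register of $\log m$ qubits, one control, and two or three references, chosen so that $N-r$ is even. Split the remaining qubits into equal registers $E_0$ and $E_1$. For large $N$, each has at least $2N/5$ qubits.

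Let the bit strings $u_k$ and $v_k$ mark the positions in $E_0$ and $E_1$ where $P_k$ has $X$ or $Y$. Their bits are independent and equal $1$ with probability $2/3$. With high probability the $u_k$ are nonzero and distinct, and so are the $v_k$. We prepare
\begin{equation}
|\Phi\rangle=\frac1{\sqrt{2m}}\sum_{k\le m}|k\rangle\,|0\rangle_{\rm ref}\Big(|0\rangle|u_k,0\rangle+|1\rangle|0,v_k\rangle\Big)
\end{equation}
in three stages.

First, put the index and the control into uniform superposition.

Second, write $u_k$ or $v_k$ into $E_0$, according to the control. This takes $O(1)$ applications of Lemma \ref{lm:lookup} to tables with $2m$ entries. The empty register $E_1$ supplies both the workspace and the references needed in Lemma \ref{lm:gates}(c). The permutations between applications take $O(N)$ blocks by Lemma \ref{lm:gates}(b).

Third, swap $E_0$ with $E_1$ conditioned on the control. To do so, permute corresponding qubits next to each other and move the control with two references along the line. Each controlled swap takes $O(1)$ blocks by Lemma \ref{lm:gates}. Then restore the original order.

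The three stages use $O(N+m/\log N)$ blocks and have total error $O(N^{-2a})$.

Finally, apply $\Gamma=(X+Y+Z)/\sqrt3$ to each of the $r$ qubits set aside. We have $\Gamma X\Gamma=(-X+2Y+2Z)/3$, and similarly for $Y$ and $Z$. So on these qubits each letter of $P_k$ becomes an operator whose three Pauli coefficients all have modulus at least $1/3$. Denote the resulting factors by $P'_{\rm ind}$, $P'_{\rm ref}$ and $P'_{\rm ctl}$.

On $E_0E_1$, the string $P_k$ sends $|u,v\rangle$ to $|u\oplus u_k,v\oplus v_k\rangle$ times a fourth root of unity. Among the $2m$ data strings in $\Phi$, it connects only $(u_k,0)$ with $(0,v_k)$. Hence, for some $\zeta\in\{\pm1,\pm i\}$,
\begin{equation}
f_k=\frac1m\,\langle k|P'_{\rm ind}|k\rangle\,\langle0|P'_{\rm ref}|0\rangle\,\operatorname{Re}\big(\zeta\langle1|P'_{\rm ctl}|0\rangle\big)+O(N^{-2a}).
\end{equation}
Each of the $r$ qubits contributes one Pauli coefficient, up to sign. Since $m\le N^{a/3}$ and $1+\log3<2.6$, for large $N$ we get
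\begin{equation}
|f_k|\ge\frac{3^{-r}}m-O(N^{-2a})\ge\frac{m^{-2.6}}{100}.
\end{equation}
This completes the proof. \qed

\section{Proof of the corollary}

The upper bounds are the three parts of Theorem \ref{th:upper}. In each stated range, the threshold on $s_k^2$ is below $N^{-2a}$ for large $N$.

For the lower bounds, one block prepares a product eigenstate of $P_1$, so $\kappa\ge1$. In the second range, take $m=\min\{M,\lfloor cL\rfloor\}$ and $\ell=m+\lceil\log N\rceil$. A fixed nonempty product of random strings is trivial at a given site with probability at most $1/3$. The hypothesis of Theorem \ref{th:gmm} therefore fails with probability at most $N2^m3^{-2\ell}\to0$.

In the third range, apply Theorem \ref{th:deep} with the largest power of two $m\le\min\{M,cL\log N\}$. All $m$ terms are visible, because $m^{-2.6}/100\ge N^{-a}$ for large $N$. If $L\le M$, then $\log L=O(\log N)$. If $L>M$, then $m\ge M/2$. In both cases $m=\Omega(\min\{M,L\log L\})$. \qed

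\section{Discussion}

Theorem \ref{th:upper}(iii) uses only that there are $2NL$ Pauli rotations with separate angles. It holds for any fixed entangling gates chosen independently of the observable. Parts (i) and (ii) use the one-dimensional geometry.

The independence hypothesis of Theorem \ref{th:gmm} cannot simply be dropped. Take $Z^{\otimes N}$ and the string obtained from it by placing $X$ at the center of every slot of length $6L+1$. By Lemmas \ref{lm:windows} and \ref{lm:isolated}, at every $\theta$ one of the two has $s_k^2\le4Ke^{-\lfloor N/(6L+1)\rfloor/64}$. Thus for every $L\le cN/\log N$ there is a pair of global terms that are never visible together.

Two crossover windows remain open. We locate the jump at logarithmic depth only up to a constant factor. For $cN/\log N\le L\le CN$, the theorems give $\Omega(\min\{M,L\})\le\kappa\le O(L\log L)$, and they do not determine where in this window the logarithm appears.

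\end{document}
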